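# The Cost of Single-Link Search: Treewidth and Geodesic Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposable Markov networks are commonly learned by changing a chordal graph one link at a time. The known guarantees for this search limit neither the size of its cliques nor the amount of data. We characterize when it can succeed with small cliques, and when it can succeed with few samples.

Let $k$ be the treewidth of a model and $g$ the length of the longest geodesic cycle in its graph of marginal dependencies. For every faithful model, the least width at which single-link search can reach an I-map lies between $\max\{k,\,g/3-2\}$ and $5kg$, and the order $kg$ is attained. With $3k^2g$ in place of $5kg$, this holds under three independence axioms. For attractive binary models we determine the required sample size, model by model, up to a constant factor in the exponent. A weakly coupled ring of $n$ variables needs $e^{\Theta(n)}$ samples, although the search is consistent for it.

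**Keywords:** belief networks, structure learning, stepwise selection, connected treewidth.

## 1 Introduction

Single-link search over chordal graphs is a standard way to learn belief networks from data [5, 12, 19]. Xiang [19] abstracted it into an algorithm called LIM, and asked which models it learns and which escape it. He gave a sufficient condition in terms of two axioms. He also conjectured that LIM can learn whatever the common algorithms can, arguing that the choice between chordal and directed graphs is immaterial.

Two general guarantees have appeared since. Chickering and Meek [4] showed that greedy search over equivalence classes of directed graphs finds an inclusion-optimal model under the Composition axiom. Auvray and Wehenkel [1] showed the same for chordal search with deletions, when the model has an undirected P-map. Both results concern the large-sample limit and allow cliques of any size. But the purpose of a local search is economy, since unrestricted tests can learn an I-map of any model. The question that matters is which models can be learned *efficiently*.

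We answer this question with two characterizations. The first concerns clique size (Theorem 14). For faithful models, and more generally for gaussoids, there are exactly two obstructions to small cliques: large treewidth, and a long geodesic cycle of marginal dependencies. Unlike pseudo-independence [20], the second obstruction needs no coincidence among parameters. It does not affect directed search.

The second characterization concerns sample size (Theorem 18). It applies to models covered by the guarantee of [1]. For weakly coupled attractive Ising models of bounded degree, it shows that logarithmically many samples suffice exactly when the graph is quasi-isometric to a tree.

Our lower bounds hold for every order of search, with arbitrary deletions. Our upper bounds exhibit one successful order without deletions.

The closest combinatorial work is on connected treewidth. Diestel and Müller [6] found the same two obstructions to decomposing a graph into small connected parts, and Hamann and Weißauer [10] gave the sharp bound. We borrow their parity argument and the top-down insertion of paths in [10]. Their theorems do not yield ours, because the graph to be decomposed here differs from the graph that defines connectivity. The latter may have unbounded treewidth, and its links jump over separators.

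Section 2 fixes terminology. Section 3 defines the search and proves a lower bound, which Section 4 applies to examples. Sections 5 and 6 give the two characterizations, and Section 7 discusses their scope.

## 2 Background

Let $M$ be a probabilistic domain model (PDM), that is, a distribution $P$ over a set $N$ of $n$ discrete variables. We write $I(X,Z,Y)$ when $X$ and $Y$ are independent given $Z$. Every PDM satisfies Symmetry, Decomposition, Weak Union and Contraction [17]. A PDM is a *gaussoid* [15] if it also satisfies the following, where $x,y,v$ are single variables.

**Composition** $I(X,Z,Y)\ \&\ I(X,Z,W)\Rightarrow I(X,Z,Y\cup W)$.

**Intersection** $I(X,Z\cup W,Y)\ \&\ I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.

**Weak Transitivity** $I(x,Z,y)\ \&\ I(x,Z\cup\{v\},y)\Rightarrow I(x,Z,v)$ or $I(v,Z,y)$.

A graph is an *I-map* of $M$ if each of its separations is an independence, and a *P-map* if the converse holds too. A model is *faithful* if it has an undirected or a directed acyclic P-map. We call $M$ a *Gaussian isomorph* if some nonsingular Gaussian distribution has the same independence relation. Faithful models are Gaussian isomorphs [15, 18], and hence so are their marginals, which allows for hidden variables. Every Gaussian isomorph is a gaussoid [15].

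The *width* of a chordal graph is the size of its largest clique minus one. Its maximal cliques can be arranged in a junction tree (JT), whose links are labeled by *sepsets*. A chordal graph is an I-map iff $P$ factorizes over its cliques [14].

A *tree-decomposition* of a graph $F$ is a tree of node sets, called bags, such that every link lies in a bag and the bags containing any given node form a nonempty subtree. The *tree-length* $\mathrm{tl}(F)$ is the minimum, over tree-decompositions, of the largest distance in $F$ between two nodes of one bag [7].

A cycle is *geodesic* if it contains a shortest path of $F$ between any two of its nodes. Let $g(F)$ be the length of a longest geodesic cycle, with $g(F)=3$ for a forest. If $F$ has a link, then

$$\mathrm{tl}(F)\ge g(F)/3 \tag{1}$$

by [2, Lemma 2.3]. We write $F[X]$ for the subgraph induced by $X$.

## 3 Runs of Single-Link Search

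Let $x,y$ be nonadjacent in a chordal graph, and let $C$ be their set of common neighbors. Adding $\{x,y\}$ preserves chordality iff $C$ is complete and separates $x$ from $y$ [5, 9]. These are the type 1 links ($C=\emptyset$) and the type 2 links of [19].

**Definition 1** *A* run *is a sequence of chordal graphs over $N$ that starts from the empty graph. Each step either deletes links, or adds one link $\{x,y\}$ such that $\neg I(x,C,y)$. A run without deletions is a* LIM run. *The* width *of a run is the largest width of its graphs. The* search width *$w(M)$ is the least width of a run that reaches an I-map, or $\infty$ if there is none.*

This covers forward and stepwise selection from the empty graph under any locally consistent score, in the large-sample limit [1]. We compare $w(M)$ with two quantities that make no reference to search.

**Definition 2** *The* treewidth *$k$ of $M$ is the least width of a chordal I-map. The* dependence graph *$D$ links $x$ and $y$ iff $\neg I(x,\emptyset,y)$. We put $g=g(D)$.*

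Thus $D$ records the outcomes of the tests available at the first step of LIM. The first two parts of the next lemma are the familiar Markov property of covariance graphs [13].

**Lemma 3** *Let $M$ satisfy Composition.*

1. *$I(X,\emptyset,Y)$ holds iff no link of $D$ joins $X$ to $Y$.*
2. *If $\neg I(x,C,y)$, then $D[C\cup\{x,y\}]$ contains a path from $x$ to $y$.*
3. *If $a,b$ are adjacent in $D$ and $I(a,S,b)$, then some component of $D[S]$ contains a neighbor of $a$ and a neighbor of $b$.*

Proof: Part 1 follows from Composition and Decomposition. If part 2 fails, then $C\cup\{x,y\}$ splits into two independent sets containing $x$ and $y$ respectively, and Weak Union gives $I(x,C,y)$.

Suppose part 3 fails. Let $S_a$ be the union of the components of $D[S]$ that contain a neighbor of $a$, and let $S_b=S\setminus S_a$. By part 1,
$$I(S_a\cup\{a\},\emptyset,S_b)\quad\text{and}\quad I(S_b\cup\{b\},\emptyset,S_a).$$
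The first gives $I(a,S_a,S_b)$. Contraction with $I(a,S,b)$ gives $I(a,S_a,S_b\cup\{b\})$. Contraction with the second then gives $I(S_b\cup\{b\},\emptyset,S_a\cup\{a\})$, so $a$ and $b$ are not adjacent. □

Part 2 says that a narrow run can only join variables that are close in $D$. This gives a lower bound.

**Theorem 4** *If $M$ satisfies Composition, then $w(M)\ge\max\{k,\ \mathrm{tl}(D)-2\}\ge\max\{k,\ g/3-2\}$.*

Proof: Let a run of width $w$ reach an I-map $G$. Clearly $w\ge k$. When a link $\{x,y\}$ is added, $C\cup\{x,y\}$ becomes complete, so it has at most $w+1$ nodes. By Lemma 3(2), the ends of every link of $G$ are therefore within distance $w$ in $D$.

Arrange the maximal cliques of $G$ in a tree-decomposition, and enlarge each clique $B$ to a bag $B^+$ by adding its neighbors in $D$. Every link of $D$ lies in a bag. Two nodes of one bag are within distance $w+2$ in $D$.

The bags containing a node $a$ are those whose clique contains $a$ or a neighbor $b$ of $a$. Suppose a clique $B$ contains neither $a$ nor $b$, and lies between a clique containing $a$ and one containing $b$. Then $I(a,B,b)$, so $a\in B^+$ by Lemma 3(3). Hence the bags containing $a$ form a subtree, and $\mathrm{tl}(D)\le w+2$. Now apply (1). □

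## 4 Inadequacy of Faithfulness and Treewidth

One might expect a faithful model of small treewidth to be learnable with small cliques. In this section we show otherwise.

Given a graph $F$, form a Bayesian network with one binary variable for each node and one for each link of $F$. Make each link variable a parent of its two ends. Almost every choice of parameters gives a faithful model [16], which we call $M(F)$. Its dependence graph is $F$ with a triangle erected on each link. The triangles change neither the distances in $F$ nor $g(F)$.

**Example 5 (A faithful model that forces huge cliques)** Let $F$ be a cycle on $n/2$ nodes. The moral graph of $M(F)$ is a cycle with a triangle on each link, so $k=2$. Yet $g=n/2$. By Theorem 4, every run that reaches an I-map has width at least $n/6-2$.

Directed single-link search can add the true arcs of this model in any order, never conditioning on more than one variable. The tables needed by the two kinds of search thus differ exponentially in size.

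**Example 6 (The two obstructions multiply)** Let $F$ be the $(q+1)\times(q+1)$ grid with each link subdivided into $j$ links. Its geodesic cycles are its squares, so $g=4j$. Its treewidth is $q+1$. Adding to each bag the link variables incident with its nodes shows that $M(F)$ has $k<5(q+2)$.

The left side, the top side, and the union of the other two sides of $F$ are connected and intersect pairwise. By the Helly property of subtrees, every tree-decomposition of $D$ has a bag that meets all three. That bag contains nodes on opposite sides of the grid. Hence $w\ge qj-2$, which is of order $kg$.

The next example shows that Composition and Intersection give no converse to Theorem 4.

**Example 7 (A positive model that no run learns)** For each link of a four-cycle, take an independent pair of imperfectly correlated bits and give one bit to each end. This defines four variables with four values each. Here $I(X,Z,Y)$ holds iff no link of the cycle joins $X$ to $Y$. So Composition and Intersection hold, $k=2$ and $g=4$.

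A run can add only links of the cycle, and an I-map needs all four. Since the cycle is not chordal, $w=\infty$.

## 5 Characterization by Clique Size

We now prove a converse to Theorem 4 for gaussoids. The longer proofs are in the Appendix. The first lemma is the only place where Intersection and Weak Transitivity are used.

**Lemma 8** *Let $M$ be a gaussoid, let $x\notin K$, and let $D[K\cup\{x\}]$ be connected. Then $K$ has an ordering $u_1,\dots,u_r$ such that $\neg I(x,\{u_1,\dots,u_{i-1}\},u_i)$ for every $i$.*

Suppose that $K$ is complete and $x$ is isolated in the current graph. Then LIM can add $\{x,u_1\},\dots,\{x,u_r\}$ in this order. The first link has type 1, the others have type 2, and the tests are those of Lemma 8. We say that $x$ is *attached* to $K$.

It remains to find an I-map whose cliques are small and connected in $D$. Until Theorem 14, assume that $M$ satisfies Composition, $n\ge2$ and $D$ is connected.

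Let $G_0$ be a chordal I-map of width $k$ with the fewest links. It is connected because $D$ is. Fix a rooted JT $T$ of $G_0$. For $t\in T$ we use the following notation.

- $B_t$ is the clique at $t$.
- $S_t$ is the sepset between $t$ and its parent, and is empty at the root. Note that $|S_t|\le k$.
- $Q_t$ is the set of variables that occur only at $t$ or below it.

Since $S_t$ separates $Q_t$ from the remaining variables in $G_0$, Lemma 3(3) gives:

(∗) *If $b\in Q_t$ is adjacent in $D$ to $a\notin Q_t$, then $b$ has a neighbor in $S_t$ that is joined to $a$ in $D[S_t\cup\{a\}]$.*

Lemma 9 shows that the pieces of a clique can be joined by short paths that run below it.

**Lemma 9** *For every $t$ and every partition of $B_t$ into nonempty sets $X$ and $Y$, there is a path in $D$ from $X$ to $Y$ with at most $g-1$ inner nodes, all in $Q_t$.*

A variable borrowed for such a path must be carried down the tree to the place where it belongs. The next definition records this requirement.

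**Definition 10** *A* connected cover *is a family of sets $W_t\supseteq B_t$ such that each $D[W_t]$ is connected and, whenever $s$ is the parent of $t$,*
$$W_s\cap Q_t\ \subseteq\ W_t\ \subseteq\ W_s\cup Q_t .$$
*Its* width *is the maximum of $|W_s\cup W_t|-1$, where $W_s=\emptyset$ if $t$ is the root.*

**Lemma 11** *If a gaussoid has a connected cover of width $w$, then a LIM run of width at most $w$ returns an I-map.*

Proof: Visit $T$ from the root down. On arrival at $t$ with parent $s$, the set $W_s$ is complete by induction.

We claim that each $x\in W_t\setminus W_s$ is still isolated. We have $x\in Q_t$. If $x$ had been introduced at an earlier $t'$, then also $x\in Q_{t'}$, so $t'$ would be an ancestor of $t$. The left inclusion in Definition 10 would then carry $x$ down into $W_s$.

The set $W_s\cup W_t$ is connected in $D$, because away from the root both parts contain $S_t\neq\emptyset$. Order $W_t\setminus W_s$ so that $W_s$ together with each initial segment is connected. By Lemma 8, attach each variable in turn to $W_s$ and its predecessors. This makes $W_s\cup W_t$ complete.

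Every clique created lies in some $W_s\cup W_t$. The final graph contains $G_0$, so it is an I-map. All further tests therefore report independence, and LIM halts. □

The difficulty is congestion. Arbitrarily many ancestors of $t$ may borrow variables from $Q_t$, and their paths need not pass through $S_t$. The next two lemmas control this, the first by a rank argument and the second by rerouting.

**Lemma 12** *If $M$ is a Gaussian isomorph, it has a connected cover of width at most $5kg$.*

**Lemma 13** *If $M$ satisfies Composition, it has a connected cover of width at most $3k^2g$.*

We now drop the assumption that $D$ is connected.

**Theorem 14** *Every gaussoid satisfies*
$$\max\{k,\ g/3-2\}\ \le\ w(M)\ \le\ 3k^2g .$$
*Every Gaussian isomorph, and in particular every faithful model, satisfies $w(M)\le 5kg$. Both upper bounds are achieved by LIM runs.*

Proof: The lower bound is Theorem 4. By Lemma 3(1), $P$ is the product of its marginals on the components of $D$. Each marginal inherits the hypothesis on $M$. It also factorizes over the corresponding induced subgraph of any chordal I-map, so its treewidth is at most $k$. Apply Lemmas 11–13 to each component with at least two nodes. The union of the resulting graphs is an I-map of $M$. □

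**Corollary 15** *A family of gaussoids can be learned by single-link search with bounded cliques iff $k$ and $g$ are both bounded on it. For each fixed treewidth $k\ge1$, the search width is $\Theta(g)$.*

By Example 6, the bound $5kg$ is optimal up to a constant factor. By Example 7, Weak Transitivity cannot be omitted. Neither can Composition, as the positive pseudo-independent model in [19, Example 2] shows.

## 6 Characterization by Sample Size

If $M$ has an undirected P-map, then $D$ is a union of disjoint cliques and $g=3$. Exact tests meet no cycle obstruction in such models. We now show that the obstruction returns when the tests use finite data.

Let $n\ge3$, let the variables take values $\pm1$, and let $m$ independent samples be given. Score a chordal graph by its maximized log-likelihood minus $\lambda$ times its number of parameters. Adding $\{x,y\}$ with common neighbors $C$ changes the score by
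$$m\,\widehat{\mathrm{MI}}(x;y\mid C)-\lambda2^{|C|}, \tag{2}$$
where $\widehat{\mathrm{MI}}$ is the empirical conditional mutual information [5, 14]. A *run on the data* is defined as in Definition 1, except that a link may be added iff (2) is positive.

We assume $\lambda\ge20\ln n$, which controls false links. The MDL or BIC penalty $\lambda=\frac12\ln m$ qualifies once $m\ge n^{40}$. Put
$$\chi^2(x,y\mid C)=\sum_c P(c)\,\mathrm{Corr}(x,y\mid c)^2 .$$
Lemma 16 shows that no order of search can exploit a weak dependence.

**Lemma 16** *With probability at least $1-1/n$, expression (2) is nonpositive for all $x,y,C$ such that $\chi^2(x,y\mid C)\le\lambda/(10m)$.*

Call $M$ *$p$-positive*, for $p>0$, if each variable takes each value with probability at least $p$ given any configuration of the others. The same then holds given any subset of the others, and all such conditional variances are at least $2p$.

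Call $M$ *attractive* if $P(z\vee z')P(z\wedge z')\ge P(z)P(z')$ for all configurations $z,z'$. This property survives conditioning. It implies that increasing functions have nonnegative covariance, and that $E[x\mid c]$ is increasing in $c$ [11]. The law of total covariance therefore gives
$$\mathrm{Cov}(x,y\mid c)\ge0\quad\text{and}\quad\sum_cP(c)\,\mathrm{Cov}(x,y\mid c)\le\mathrm{Cov}(x,y). \tag{3}$$
Positive attractive models have undirected P-maps [8], so stepwise search is consistent for them by [1]. The following quantity determines how much data it needs.

**Definition 17** *With $G$ ranging over the chordal I-maps of $M$, let*
$$\tau(M)=\min_G\Big(\mathrm{width}(G)+\max_{\{x,y\}\in G}\ln\frac1{|\mathrm{Cov}(x,y)|}\Big).$$

**Theorem 18** *Let $M$ be $p$-positive, with variables that are not mutually independent, and let $\tau=\tau(M)$. There is a constant $\kappa$, depending only on $p$, such that each of the following holds with probability at least $1-1/n$.*

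1. *If $m\ge\lambda e^{\kappa\tau}$, then some LIM run on the data reaches an I-map.*
2. *If $M$ is attractive and $m\le\lambda\,(pe^{\tau}/14)^{2/5}$, then no run on the data reaches an I-map.*

Proof: For part 1, let $G$ attain $\tau$. Let $\omega\ge1$ be its width and $\varepsilon$ the least absolute covariance on its links. Order the variables so that the earlier neighbors of each $x$ form a complete set $K$. Then $|K|\le\omega$.

We claim that every nonempty $K'\subseteq K$ contains a node $u$ with
$$\mathrm{MI}(x;u\mid K'\setminus\{u\})\ \ge\ \gamma:=2p^{\omega+1}\varepsilon^2/\omega^2 .$$
Let $f(z)=P(x=1\mid K'=z)$. For any $v\in K'$,
$$\varepsilon\le|\mathrm{Cov}(x,v)|=2|\mathrm{Cov}(f,v)|\le\max f-\min f .$$
So $f$ changes by at least $\varepsilon/\omega$ when some coordinate $u$ is flipped at some configuration $c$ of $K'\setminus\{u\}$. Then $|\mathrm{Cov}(x,u\mid c)|\ge2p\varepsilon/\omega$ and $P(c)\ge p^{\omega-1}$. By Pinsker's inequality, the mutual information of two $\pm1$ variables is at least half their squared covariance. The claim follows.

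Remove such nodes $u$ from $K$ one at a time, and attach $x$ to $K$ in the reverse order. Doing this for every $x$ builds $G$ by at most $n\omega$ tests that do not depend on the data. Each has true mutual information at least $\gamma$. Each uses a table with at most $2^{\omega+1}$ cells, all of probability at least $p^{\omega+1}$.

Put $\xi=\gamma/(16+2\ln(1/p))$. By the Chernoff bound, a given cell frequency has relative error above $\xi$ with probability at most $2\exp(-\xi^2mp^{\omega+1}/3)$. Suppose that no cell does. The logarithm $\ln\big(P(x\mid u,c)/P(x\mid c)\big)$ is at most $\ln(1/p)$ in absolute value, and its empirical version differs from it by at most $8\xi$. Hence
$$|\widehat{\mathrm{MI}}-\mathrm{MI}|\le8\xi+\xi\ln(1/p)=\gamma/2 .$$
Every step then raises the score, provided $m\gamma/2>\lambda2^\omega$. The quantities $1/\gamma$, $1/\xi$, $p^{-\omega-1}$ and $2^\omega$ are all $e^{O(\tau)}$, and $\lambda\ge\ln n$. A union bound over the cells proves part 1.

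For part 2, put $\mu=m/\lambda$ and assume the event of Lemma 16. Conditional correlations lie in $[0,1]$, so (3) gives $\chi^2(x,y\mid C)\le\mathrm{Cov}(x,y)/(2p)$. Thus every link ever added has $\mathrm{Cov}(x,y)>p/(5\mu)$.

Suppose a run reaches an I-map, of width $\omega\ge1$. The most recently added link of a largest clique had $|C|\ge\omega-1$. Since $\widehat{\mathrm{MI}}\le\ln2$, expression (2) gives $\mu>2^{\omega-1}\ge1$. Therefore
$$\tau<1+\log_2\mu+\ln(5\mu/p)\le\tfrac52\ln\mu+\ln(14/p),$$
contrary to the bound on $m$. □

For weak couplings, $\tau$ becomes a geometric quantity. Consider Ising models
$$P(z)\propto\exp\Big(\sum_{\{u,v\}\in H}J_{uv}z_uz_v+\sum_vh_vz_v\Big)$$
on connected graphs $H$ of maximum degree at most $\Delta$. Assume $0<\alpha\le J_{uv}\le\beta$, $|h_v|\le\beta$ and $\theta:=\Delta\tanh\beta<1$. The implied constants below depend only on $\Delta,\alpha,\beta$.

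Let $\sigma(H)$ be the minimum, over chordal graphs $G\supseteq H$, of the width of $G$ plus the largest distance in $H$ between the ends of a link of $G$.

**Corollary 19** *For these models $\tau=\Theta(\sigma(H))$, and*
$$k+g(H)/3\ \le\ \sigma(H)\ \le\ 2k\,(g(H)-2).$$
*Hence the number of samples with which single-link search can reach an I-map is $\lambda e^{\Theta(\sigma(H))}$. On a cycle it is $\lambda e^{\Theta(n)}$. With $\lambda=20\ln n$, it is $O(\log n)$ on a family of graphs iff they are uniformly quasi-isometric to trees.*

Proof: The models are attractive and $p$-positive with $p=1/(1+e^{2(\Delta+1)\beta})$. Their undirected I-maps are the supergraphs of $H$. Let $x,y$ be at distance $d$ in $H$, and put $\eta=p^2(e^{4\alpha}-1)$. We show that
$$2p\,\eta^d\le\mathrm{Cov}(x,y)\le\theta^d, \tag{4}$$
which gives $\tau=\Theta(\sigma(H))$.

For the left side, condition on all variables off a shortest path from $x$ to $y$. The path becomes a Markov chain. Let $p_+$ and $p_-$ be the probabilities that a node equals $1$, given that its predecessor equals $1$ and $-1$ respectively. Their odds ratio is $e^{4J}$, where $J$ is the coupling of the two nodes. So
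$$p_+-p_-=p_-(1-p_+)(e^{4J}-1)\ge\eta .$$
The conditional covariance of $x$ and $y$ is the conditional variance of $x$ times the product of these differences. Now apply (3).

For the right side we use Dobrushin's coupling argument. Couple two Gibbs samplers optimally, with $y$ fixed at opposite values. Flipping one neighbor changes an update probability by at most $\tanh\beta$. So in a stationary coupling, the disagreement probability at each $v\ne y$ is at most $\theta$ times the largest one among its neighbors. By induction it is at most $\theta^d$ at $x$, which bounds the covariance. This proves (4).

The lower bound on $\sigma$ follows from (1). By [10, Theorem 2], $H$ has a tree-decomposition of width at most $k(g(H)-2)$ whose bags are connected. Completing the bags gives the upper bound.

With bounded degree, bags of bounded diameter have bounded size. So $\sigma$ is bounded iff tree-length is. By [2, Theorem 1.8], this holds iff the graphs are uniformly quasi-isometric to trees. □

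The failure in Corollary 19 is not a matter of negligible links. A graph that is not an I-map omits some $\{u,v\}\in H$. The KL divergence from $P$ to any distribution on that graph is then at least $\mathrm{MI}(u;v\mid N\setminus\{u,v\})\ge2p^2\eta^2$, whatever $n$ is. In contrast, $H$ itself can be recovered from $O(\log n)$ samples when chordality is not imposed [3].

## 7 Remarks

Is the restriction to chordal graphs immaterial, as argued in [19]? Once cost is counted it is not, even for faithful models of treewidth two. Theorem 14 says when it matters: for bounded treewidth, the price of chordality is proportional to $g$. A chordal graph can close a long cycle only after acquiring long chords. Exact tests justify a long chord only inside a large clique, and finite data may not justify it at all.

Does a greedy order attain the upper bounds? We do not claim so. Our orders are constructed from an I-map, and they show that the lower bounds have found every obstruction. A particular order can fail where another succeeds [19, Section 5.4]. The lower bounds, on the other hand, cannot be escaped by backtracking, by restarting from the empty graph, or by ranking links differently. Escaping them requires a different starting graph, multi-link moves, or additions that lower the score.

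Two questions remain open: whether Intersection can be omitted from Theorem 14, and whether the bound $O(kg)$ holds for all gaussoids.

## Appendix: Proofs

**Lemma 8** *Let $M$ be a gaussoid, let $x\notin K$, and let $D[K\cup\{x\}]$ be connected. Then $K$ has an ordering with $\neg I(x,\{u_1,\dots,u_{i-1}\},u_i)$ for every $i$.*

Proof: Let $K\neq\emptyset$ and $R=\{u\in K:\neg I(x,K\setminus\{u\},u)\}$. By Intersection, $I(x,K\setminus X,X)$ holds for every $X\subseteq K\setminus R$. Since $x$ has a neighbor in $K$, the set $R$ is nonempty.

For $u\in K$, let $X_u$ be the set of nodes cut off from $x$ when $u$ is deleted from $D[K\cup\{x\}]$. It suffices to find $u\in R$ with $X_u=\emptyset$. We can then place $u$ last and use induction.

Choose $u\in R$ with $X=X_u$ smallest, and suppose $X\ne\emptyset$. Every $v\in X$ has $X_v\subseteq X\setminus\{v\}$, so $X\cap R=\emptyset$. With $Y=K\setminus(X\cup\{u\})$ we obtain
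$$I(x,Y\cup\{u\},X)\quad\text{and}\quad I(Y\cup\{x\},\emptyset,X),$$
the latter by Lemma 3(1).

Take $v\in X$ adjacent to $u$. Then $I(x,Y,v)$ and $I(x,Y\cup\{u\},v)$ both hold. Weak Transitivity gives $I(v,Y,u)$ or $I(x,Y,u)$.

In the first case, Contraction with $I(v,\emptyset,Y)$ makes $v$ and $u$ independent, although they are adjacent. In the second case, Contraction gives $I(x,Y,X\cup\{u\})$, and Weak Union gives $u\notin R$. Both are contradictions. □

**Lemma 9** *For every partition of $B_t$ into nonempty sets $X$ and $Y$, there is a path in $D$ from $X$ to $Y$ with at most $g-1$ inner nodes, all in $Q_t$.*

Proof: We first show that both sides of every sepset $S$ are connected in $D$. Let $A$ and $A'$ be the unions of the cliques on its two sides. Suppose that $A$ splits into nonempty independent sets $A_1,A_2$. Then
$$P(N)=P(A')\,P(A_1\setminus S\mid A_1\cap S)\,P(A_2\setminus S\mid A_2\cap S).$$
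Since $P(A)=P(A_1)P(A_2)$ factorizes over $G_0[A]$, each $P(A_i)$ factorizes over $G_0[A_i]$. So $G_0[A']\cup G_0[A_1]\cup G_0[A_2]$ is an I-map. It is chordal, being glued from chordal graphs along complete sets. By minimality it equals $G_0$.

Some $v\in A\setminus S$ is adjacent in $G_0$ to all of $S$, say $v\in A_1$. Then $S\subseteq A_1$, so $A_2$ is cut off from the rest of $G_0$. This contradicts the connectedness of $G_0$.

Now consider $X$ and $Y$. We may assume that no link of $D$ joins them, so they are independent. If every sepset at $t$ lay within $X$ or within $Y$, the JT factorization would split $N$ into two independent sets. So some sepset $S_u$ meets both, where $u$ is $t$ or a child of $t$. Note that $Q_u\subseteq Q_t$.

Call a node of $Q_u$ *red* if it has a neighbor in $S_u\cap X$, and *blue* if it has a neighbor in $S_u\cap Y$. If a node has both colors, we are done. Otherwise, by (∗), each node of $Q_u$ with a neighbor outside $Q_u$ has exactly one color. Mark the links that lead from a red node to the outside of $Q_u$.

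A shortest path from $S_u\cap X$ to $S_u\cap Y$ in $D[S_u\cup Q_u]$ contains exactly one marked link. A return path in $D[N\setminus Q_u]$ contains none. Both paths exist because both sides of $S_u$ are connected. Hence some cycle has an odd number of marked links.

A shortest such cycle is geodesic, since a shortcut would split it into two shorter closed walks, one of them odd. So it has at most $g$ nodes, and at least one lies outside $Q_u$. By parity, one of its maximal subpaths in $Q_u$ has a red end and a blue end. Extend that subpath by one node of $X$ and one node of $Y$. □

**Lemma 12** *If $M$ is a Gaussian isomorph, it has a connected cover of width at most $5kg$.*

Proof: We visit $T$ from the root down and create paths in $D$. Consider a path created at $t$ or at an ancestor of $t$. A *$t$-segment* of it consists of a maximal sequence of consecutive inner nodes lying in $Q_t$, called the *core*, together with the node before and the node after, called the *ends*.

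Let $W_t$ be the union of $B_t$ and the $t$-segments of all such paths created so far. While $D[W_t]$ is disconnected, we create at $t$ a shortest path that joins two of its components and has its inner nodes in $Q_t\setminus W_t$.

We use the following observation.

(†) *If $s$ is a proper ancestor of $t$, then at every stage each $v\in W_s\cap Q_t$ is a core node of an existing $t$-segment.*

Indeed $v\notin B_s$, so $v$ lies on a path created at $s$ or at an ancestor of $s$, say at $s'$. If $v$ is an inner node of that path, we are done. Otherwise $v$ was in $W_{s'}$ before the path was created, and induction on time applies.

*The construction gives a connected cover.* Consider a $t$-segment inherited from a proper ancestor. If one of its ends is outside $Q_t$, its core has a neighbor in $S_t$ by (∗). An end inside $Q_t$ is an endpoint of the path, so it lies in an earlier segment by (†). By induction, every component of $D[W_t]$ meets $B_t$, and paths created at $t$ preserve this.

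If $D[W_t]$ is disconnected, apply Lemma 9 with $X$ the part of $B_t$ in one component. A subpath of the resulting path is eligible for creation. Hence at most $k$ paths are created at $t$, each with at most $g-1$ inner nodes.

Let $s$ be the parent of $t$. The left inclusion of Definition 10 follows from (†). The right one holds because each inherited $t$-segment lies in an $s$-segment, while paths created at $t$ add only nodes of $Q_t$.

*At most $2k-1$ segments are inherited by $t$.* List them in order of creation, and in order along each path. Call an end *old* if it equals, or is adjacent to, a core node of an earlier segment. Call a segment *fresh* if one of its ends is not old.

For the $i$th fresh segment, let $a_i$ be such an end and let $b_i$ be the core node next to it. By (†), $a_i\notin Q_t$. Let $\Sigma$ be the covariance matrix of a Gaussian with the same independence relation as $M$. The matrix $(\Sigma_{a_ib_j})$ has a nonzero diagonal and vanishes for $j<i$, so it is nonsingular. On the other hand, with $S=S_t$,
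$$\Sigma_{ab}=\Sigma_{aS}\,\Sigma_{SS}^{-1}\,\Sigma_{Sb}\qquad(a\notin Q_t,\ b\in Q_t).$$
So its rank is at most $k$, and there are at most $k$ fresh segments.

Now take a segment that is not fresh, and let $Z$ be the union of the earlier segments. We show that it joins two components of $D[Z]$.

Let the segment be $v_i,\dots,v_j$ on a path $v_0,\dots,v_{r+1}$ created at $s$, so that $i+2\le j\le r+1$. Let $W$ be the set $W_s$ just before that path was created, and let $A$ be the component of $v_0$ in $D[W]$. Since the path is shortest, it has three properties:

- it has no chord;
- no inner node other than $v_1$ has a neighbor in $A$;
- no inner node other than $v_r$ has a neighbor in $W\setminus A$.

It follows that $X=A\cup\{v_1,\dots,v_i\}$ is a component of $D[W\cup\{v_1,\dots,v_i\}]$, and that $v_j$ is neither in $X$ nor adjacent to it. Also $Z\subseteq W\cup\{v_1,\dots,v_i\}$. Both ends are old, so $v_i$ equals or is adjacent to a node of $Z\cap X$, and $v_j$ equals or is adjacent to a node of $Z\setminus X$. These two nodes lie in different components of $D[Z]$.

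Thus a fresh segment raises the number of components of $D[Z]$ by at most one, and every other segment lowers it. This gives at most $2k-1$ segments in all.

*The width.* A segment has at most $g+1$ nodes. So for every $s$,
$$|W_s|\le(k+1)+(2k-1)(g+1)+k(g-1).$$
For a child $t$ of $s$, the set $W_t\setminus W_s$ consists of nodes of $B_t\setminus S_t$ and inner nodes of paths created at $t$. It therefore has at most $kg$ nodes. The width is at most $2kg+(2k-1)(g+1)\le5kg$. □

**Lemma 13** *If $M$ satisfies Composition, it has a connected cover of width at most $3k^2g$.*

Proof: We visit $T$ from the root down and grow a set $R$, initially empty. For $t$ other than the root, let $c_t(R)$ be the number of components of $D[S_t\cup(R\cap Q_t)]$ that meet $S_t$. It lies between $1$ and $k$, and it never increases as $R$ grows.

Suppose we are at $s$, and $B_s$ meets several components of $D[B_s\cup(R\cap Q_s)]$. By Lemma 9, there is a set $L\subseteq Q_s$ of at most $g-1$ nodes whose addition to $R$ joins two of them.

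Call a proper descendant $t$ of $s$ *idle* if $L\cap Q_t\ne\emptyset$ and $c_t(R\cup L)=c_t(R)$. Let $t_1,\dots,t_j$ be the idle descendants that have no idle proper ancestor. The sets $Q_{t_i}$ are disjoint from one another and from all the sets $S_{t_1},\dots,S_{t_j}$. Instead of $L$, we add to $R$ the set
$$L'=\Big(L\setminus\bigcup_iQ_{t_i}\Big)\cup\Big(Q_s\cap\bigcup_iS_{t_i}\Big).$$
Each $t_i$ removes at least one node and adds at most $k$, so $|L'|\le k(g-1)$.

*The set $L'$ makes the same connections as $L$.* Let $u=s$ and $B=B_s$. Alternatively, let $u$ be a proper descendant of $s$ that is not at or below any $t_i$, and let $B=S_u$. Take a walk between two nodes of $B$ in $D[B\cup((R\cup L)\cap Q_u)]$.

For each $t_i$ below $u$ in turn, consider each maximal part of the walk inside $Q_{t_i}$. Let $a$ precede this part and let $a'$ follow it. By (∗), $a$ is joined through $S_{t_i}$ to a node $z\in S_{t_i}$ adjacent to the first node of the part. Likewise $a'$ is joined to a node $z'\in S_{t_i}$ adjacent to its last node. Since $t_i$ is idle, $z$ and $z'$ are already joined in $D[S_{t_i}\cup(R\cap Q_{t_i})]$. Reroute the walk accordingly. The final walk lies in $D[B\cup((R\cup L')\cap Q_u)]$.

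Taking $u=s$ shows that at most $k$ sets are added at $s$ before $B_s$ lies in one component.

Next let $t$ be a proper descendant of $s$ with $L'\cap Q_t\ne\emptyset$. It is not at or below any $t_i$. Moreover $L$ meets $Q_t$, because if $S_{t_i}$ meets $Q_t$ then $t_i$ is below $t$. So $t$ is not idle, and taking $u=t$ shows that adding $L'$ lowers $c_t$. Hence at most $k-1$ of the sets added at proper ancestors of $t$ meet $Q_t$. Sets added in other branches of $T$ do not meet $Q_t$ at all.

When the visit to $t$ ends, let $W_t$ be the component of $D[B_t\cup(R\cap Q_t)]$ that contains $B_t$. Let $s$ be the parent of $t$. Clearly $W_t\subseteq W_s\cup Q_t$. Given $v\in W_s\cap Q_t$, follow a path in $D[W_s]$ from $v$ toward $B_s$ until it first leaves $Q_t$. The nodes before that point lie in $R\cap Q_t$, and the last of them has a neighbor in $S_t$ by (∗). So $v\in W_t$.

Finally, $W_s\cup W_t$ is covered by $B_s\cup B_t$ and at most $3k-1$ added sets. The width is therefore at most $2k+(3k-1)k(g-1)\le3k^2g$. □

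**Lemma 16** *With probability at least $1-1/n$, expression (2) is nonpositive for all $x,y,C$ such that $\chi^2(x,y\mid C)\le\lambda/(10m)$.*

Proof: Fix such a triple, let $s=|C|$, and let $\mathcal E$ be the event that (2) is positive. Put $P_0(x,y,c)=P(x\mid c)P(y,c)$. We first bound the probability of $\mathcal E$ when the samples are drawn from $P_0$.

Let $m_{yc}$ be the number of samples with configuration $(y,c)$. Then
$$m\,\widehat{\mathrm{MI}}(x;y\mid C)\le\sum_{y,c}m_{yc}\,\mathrm{KL}\big(\hat P(\cdot\mid y,c)\,\big\|\,P(\cdot\mid c)\big),$$
because the left side is the minimum of the right side over all replacements for $P(\cdot\mid c)$.

Given the sampled values of $y$ and $C$, the $2^{s+1}$ terms are independent. By the binomial Chernoff bound, each term $U$ satisfies $\Pr(U>r)\le2e^{-r}$, and hence $E\,e^{U/2}\le3$. Markov's inequality gives
$$P_0^m(\mathcal E)\le(9e^{-\lambda/2})^{2^s}.$$

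For binary $x$ and $y$ we have $E_{P_0}(P/P_0)^2=1+\chi^2(x,y\mid C)$. By the Cauchy–Schwarz inequality,
$$P^m(\mathcal E)\le(1+\chi^2)^{m/2}\,P_0^m(\mathcal E)^{1/2}\le e^{\lambda/20}(3e^{-\lambda/4})^{2^s}\le(3e^{-\lambda/5})^{2^s}\le n^{-3(s+1)} .$$
Counting $\{x,y\}$ as unordered, there are at most $n^{s+2}/2$ triples with $|C|=s$. The sum over all $s\ge0$ is less than $1/n$. □
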